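# A short proof of the asymptotic properties of Bernstein estimators on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet [10] derived the bias, variance, mean squared error (MSE), mean integrated squared error (MISE), asymptotic normality and uniform strong consistency of Bernstein estimators on the $d$-dimensional simplex. We give short proofs that use no local limit theorem and no combinatorial summation. The variance constant of the density estimator comes from a parity count: the coordinates of a multinomial vector are all even with probability tending to $2^{-d}$. We also show that, for $d\ge2$, the assertions of [10] about the bias of the density estimator near the face $\|x\|_1=1$ are false in general. We prove those under necessary and sufficient conditions, and all the other results under their original hypotheses.

## 1. The models

Write $\|x\|=\sum_{i=1}^d|x_i|$ and $\mathcal S=\{x\in[0,1]^d:\|x\|\le1\}$. For $x\in\mathcal S$ and $k\in\mathbb N_0^d\cap r\mathcal S$, put
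$$x_0=1-\|x\|,\qquad k_0=r-\|k\|,\qquad P_{k,r}(x)=r!\prod_{i=0}^d\frac{x_i^{k_i}}{k_i!}.$$
Sums involving $P_{k,r}$ run over these $k$.

Let $X_1,X_2,\dots$ be independent observations with cumulative distribution function (c.d.f.) $F$. Let $\mu_n$ and $F_n$ be the empirical measure and empirical c.d.f. of the first $n$. The Bernstein c.d.f. estimator is
$$F^\star_{n,m}(x)=\sum_kF_n(k/m)P_{k,m}(x).$$
If the observations have a density $f$ that vanishes outside $\mathcal S$, the Bernstein density estimator is
$$\hat f_{n,m}(x)=\gamma_m m^d\sum_k\mu_n(Q_k)P_{k,m-1}(x),$$
where
$$Q_k=\prod_{i=1}^d\Big(\frac{k_i}m,\frac{k_i+1}m\Big],\qquad \gamma_m=\frac{(m-1+d)!}{m^d(m-1)!}=1+\frac{d(d-1)}{2m}+O(m^{-2}).$$

Given $x$, let $K_r$ be a multinomial vector with $\mathbb P(K_r=k)=P_{k,r}(x)$, and let $U$ be uniform on $(0,1]^d$. Take them independent of each other and of the data. Set
$$Z=K_m/m,\qquad Y=(K_{m-1}+U)/m.$$
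The means of the two estimators are then
$$F_m^\star(x)=\mathbb EF(Z),\qquad f_m(x)=\gamma_m\,\mathbb Ef(Y).\tag{1}$$

The vector $Z$ always lies in $\mathcal S$, but $Y$ can leave it when $d\ge2$. We therefore define
$$q_m(x)=\mathbb P(Y\notin\mathcal S),\qquad \mathcal H=\begin{cases}\{x\in\mathcal S:\|x\|=1\},&d\ge2,\\ \varnothing,&d=1.\end{cases}$$
Every condition on $\mathcal H$ below is vacuous when $d=1$.

## 2. Overview of the literature

Vitale [15] introduced the density estimator on $[0,1]$, and Tenbusch [14] studied it on the triangle and the square. Babu, Canty and Chaubey [2] proved consistency and normality results on $[0,1]$, which Babu and Chaubey [3] carried over to hypercubes. Leblanc [7] expanded the bias and variance of the univariate c.d.f. estimator. Ouimet [10] treated the simplex in every dimension and studied its boundary in [12]. Lyu, Ouimet and Feng [8] considered a multivariate analogue with Poisson weights.

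The central estimate is the limit of $r^{d/2}\sum_kP_{k,r}^2(x)$. In [9] it is deduced from a lattice local limit theorem of Athreya and Janicki [1]. In [10, 11] it is deduced from a multinomial local limit theorem. Both routes also need the determinant of the multinomial covariance matrix. The proofs in [10] use local limit theorems twice more, for a sum of cubes and for the variance of the c.d.f. estimator. For the MISE, they integrate the sum of squares exactly, using the Chu–Vandermonde and gamma duplication formulas, and then apply Scheffé's lemma.

Several of our ingredients are known.

- Reading Bernstein polynomials as expectations goes back to Bernstein. Segers, Sibuya and Tsukahara [13] use this view for smoothed empirical copulas.
- For $d=1$, Fathallah [6] computes the bias from the second formula in (1).
- Identity (13) below is the usual product rule for Bernstein polynomials. Its integral over $\mathcal S$ is the first step of the exact computation in [9]. We use it pointwise and combine it with parity.
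- The Poisson representation of multinomial probabilities is classical, as is computing an expected minimum from an expected absolute difference.
- The conditioning step in the proof of Theorem 4 is the "fingering" argument of Devroye, Györfi and Lugosi [5].

## 3. Contribution, outline and notation

### 3.1. Contribution

The main results of [10] are the bias and variance expansions, its Theorems 1 and 5. We treat these and its six other theorems, with the same numbering. There are three simplifications.

1. A parity count gives the limit of the sum of squares, without any Gaussian approximation.
2. One bound on $\max_kP_{k,r}(x)$ replaces the sum of cubes, the exact integration and Scheffé's lemma. It also gives the Lindeberg condition.
3. For the c.d.f. estimator, the variance follows from the ordinary central limit theorem. The almost sure rate follows from one union bound, without an oscillation lemma for the empirical process.

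The almost sure bounds in Theorems 4 and 7 also come out sharper than those in [10].

**A necessary correction.** Proposition 2, the bias formula of Theorem 5 on $\mathcal H$, and Theorems 6 and 7 of [10] are false as stated when $d\ge2$, because some cells $Q_k$ protrude from $\mathcal S$. For example, take $d=2$ and the uniform density $f=2$ on $\mathcal S$. Exactly half of each cell with $k_0=0$ lies outside $\mathcal S$, so (1) gives
$$f_m(x)=\Big(1+\frac1m\Big)\big(2-\|x\|^{m-1}\big),\qquad\int_{\mathcal S}(f_m-f)^2=\frac{(m-1)^2}{2m^3}.$$
Thus $f_m\to f/2$ on $\mathcal H$, and the integrated squared bias has order $m^{-1}$ instead of $m^{-2}$. We determine exactly the densities for which each of the three theorems holds. Remark 1 shows how to reweight the protruding cells so that Theorems 6 and 7 hold without an extra condition.

### 3.2. Outline

Sections 4 and 5 contain the statements, and Sections 6 and 7 their proofs. The lemmas are in Section 8, which is independent of those four sections. The key one is Lemma 2.

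### 3.3. Notation

Constants $C$ and the symbols $O$, $o$, $\asymp$ may depend on $d$, $F$ and $f$. They are uniform in $x\in\mathcal S$ unless they carry a subscript $x$. We take $m=m(n)\to\infty$, although the bounds of Theorem 7 do not need this. Optimal values of $m$ are rounded to integers.

Integrals and the norm $\|\cdot\|_\infty$ are over $\mathcal S$ unless otherwise indicated. As in [12], a $C^2$ function on $\mathcal S$ is one with a $C^2$ extension to a neighbourhood, and hence to $\mathbb R^d$. We write
$$\alpha_n=(n^{-1}\log n)^{1/2},\qquad\psi(x)=\Big[(4\pi)^d\prod_{i=0}^dx_i\Big]^{-1/2},$$
$$\Sigma_{ij}=x_i\mathbf 1_{\{i=j\}}-x_ix_j,\qquad\mathcal Lg=\frac12\sum_{i,j=1}^d\Sigma_{ij}\,\partial_i\partial_jg.$$
The function $\psi$ is integrable, being a multiple of a Dirichlet density.

## 4. Results for the c.d.f. estimator $F^\star_{n,m}$

Except in Theorem 4, assume that $F$ is $C^2$ on $\mathcal S$. Put
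$$B=\mathcal LF,\qquad\sigma^2=F(1-F),\qquad V(x)=\sum_{i=1}^d\partial_iF(x)\sqrt{x_i(1-x_i)/\pi}.$$

**Proposition 1.** Uniformly on $\mathcal S$, $F^\star_m=F+m^{-1}B+o(m^{-1})$.

**Theorem 1 (Bias and variance).** The bias of $F^\star_{n,m}(x)$ is $m^{-1}B(x)+o(m^{-1})$ on $\mathcal S$. For $x\in\operatorname{Int}(\mathcal S)$,
$$\operatorname{Var}F^\star_{n,m}(x)=n^{-1}\sigma^2(x)-n^{-1}m^{-1/2}V(x)+o_x(n^{-1}m^{-1/2}).$$

**Corollary 1 (Mean squared error).** For $x\in\operatorname{Int}(\mathcal S)$, let $(s,v,w)=(\sigma^2(x),V(x),B^2(x))$. The MSE at $x$ is
$$n^{-1}s-n^{-1}m^{-1/2}v+m^{-2}w+o_x(n^{-1}m^{-1/2})+o(m^{-2}).$$
If $vw\ne0$, the asymptotically optimal order is $m=(4nw/v)^{2/3}$. The MSE is then
$$n^{-1}s-\tfrac34n^{-4/3}\big(v^4/(4w)\big)^{1/3}+o_x(n^{-4/3}).$$

**Theorem 2 (Mean integrated squared error).** The conclusions of Corollary 1 hold for the MISE, with $(s,v,w)=(\int\sigma^2,\int V,\int B^2)$ and without the subscripts $x$. For the optimal order it suffices that $w>0$.

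**Theorem 3 (Asymptotic normality).** Let $x\in\operatorname{Int}(\mathcal S)$ and $0<F(x)<1$. Then
$$n^{1/2}\big(F^\star_{n,m}(x)-F^\star_m(x)\big)\xrightarrow{\mathscr D}\mathcal N(0,\sigma^2(x)).$$
If $n^{1/2}/m\to\lambda\in[0,\infty)$, centering at $F(x)$ instead gives the limit $\mathcal N(\lambda B(x),\sigma^2(x))$.

**Theorem 4 (Uniform strong consistency).** If $F$ is continuous on $\mathcal S$, then $\|F^\star_{n,m}-F\|_\infty\to0$ a.s. If $F$ has a Lipschitz gradient on $\mathcal S$ and $m\le n^2$, then
$$\|F^\star_{n,m}-F_n\|_\infty=O\big(m^{-1/4}\alpha_n+\alpha_n^2+m^{-1}\big)\quad\text{a.s.}\tag{2}$$
In particular, with $\beta_{n,m}=\alpha_n\sqrt{\alpha_m}$, this norm is $O(\beta_{n,m})$ a.s. whenever $m\ge3$ and $m^{-1}\le\beta_{n,m}\le\alpha_m$.

## 5. Results for the density estimator $\hat f_{n,m}$

We use one of two assumptions:

- **(L)** $f$ is Lipschitz on $\mathcal S$.
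- **(D)** $f$ is $C^2$ on $\mathcal S$.

Note that (D) implies (L). Under (D), let $\bar f$ be a $C^2$ extension of $f|_{\mathcal S}$, and put
$$b=\frac{d(d-1)}2f+\sum_{i=1}^d\Big(\frac12-x_i\Big)\partial_if+\mathcal Lf,\qquad\ell_m(x)=\mathbb E\big[\bar f(Y)\mathbf 1_{\{Y\notin\mathcal S\}}\big].$$

**Proposition 2.** Uniformly on $\mathcal S$,
$$f_m=(1-q_m)f+O(m^{-1/2})\quad\text{under (L)},\tag{3}$$
$$f_m=f+m^{-1}b-\gamma_m\ell_m+o(m^{-1})\quad\text{under (D)}.\tag{4}$$

The term $\gamma_m\ell_m$ is the one missing from [10].

**Theorem 5 (Bias and variance).** Under (L), for $x\in\operatorname{Int}(\mathcal S)$,
$$\operatorname{Var}\hat f_{n,m}(x)=n^{-1}m^{d/2}\big(\psi(x)f(x)+o_x(1)\big).$$
Under (D), uniformly on compact subsets of $\mathcal S\setminus\mathcal H$,
$$f_m(x)-f(x)=m^{-1}b(x)+o(m^{-1}).\tag{5}$$
Expansion (5) holds at every point of $\mathcal S$ if and only if $f$ and $\nabla f$ vanish on $\mathcal H$. It is then uniform on $\mathcal S$.

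**Corollary 2 (Mean squared error).** Assume (D). For $x\in\operatorname{Int}(\mathcal S)$, let $(v,w)=(\psi(x)f(x),b^2(x))$. The MSE at $x$ is
$$n^{-1}m^{d/2}\big(v+o_x(1)\big)+m^{-2}\big(w+o_x(1)\big).$$
If $n^{2/(d+4)}/m\to\lambda>0$, then $n^{4/(d+4)}\mathrm{MSE}\to\lambda^{-d/2}v+\lambda^2w$. If $vw\ne0$, the asymptotically optimal order is $m=(4nw/(dv))^{2/(d+4)}$, and this limit equals
$$(1+4/d)\,(dv/4)^{4/(d+4)}\,w^{d/(d+4)}.$$

**Theorem 6 (Mean integrated squared error).** Assume (D). If $f=0$ on $\mathcal H$, the conclusions of Corollary 2 hold for the MISE, with $(v,w)=(\int\psi f,\int b^2)$ and without the subscripts $x$. Otherwise,
$$\mathrm{MISE}\asymp n^{-1}m^{d/2}+m^{-1},$$
and the best rate is $n^{-2/(d+2)}$.

**Theorem 7 (Uniform strong consistency).** Assume (L) and $2\le m\le n/\log n$. Then
$$\|\hat f_{n,m}-f_m\|_\infty=O\big(m^{d/2}\alpha_n+m^d\alpha_n^2\big)=O\big(m^{d-1/2}\alpha_n\big)\quad\text{a.s.}$$
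If $f=0$ on $\mathcal H$, then $\|f_m-f\|_\infty=O(m^{-1/2})$. Consequently,
$$\|\hat f_{n,m}-f\|_\infty=O\big(m^{d-1/2}\alpha_n+m^{-1/2}\big)\quad\text{a.s.},$$
which tends to zero when $m\to\infty$ and $m^{2d-1}=o(n/\log n)$. If $f$ does not vanish identically on $\mathcal H$, then $\|f_m-f\|_\infty\not\to0$.

**Theorem 8 (Asymptotic normality).** Assume (L). Let $x\in\operatorname{Int}(\mathcal S)$ and $f(x)>0$. If $n^{1/2}m^{-d/4}\to\infty$, then
$$n^{1/2}m^{-d/4}\big(\hat f_{n,m}(x)-f_m(x)\big)\xrightarrow{\mathscr D}\mathcal N(0,\psi(x)f(x)).$$
If also $n^{1/2}m^{-d/4-1/2}\to0$, one may replace $f_m(x)$ by $f(x)$. If instead (D) holds and $n^{2/(d+4)}/m\to\lambda>0$, then
$$n^{2/(d+4)}\big(\hat f_{n,m}(x)-f(x)\big)\xrightarrow{\mathscr D}\mathcal N\big(\lambda b(x),\lambda^{-d/2}\psi(x)f(x)\big).$$

**Remark 1.** Let $\theta_k=m^d\operatorname{vol}(Q_k\cap\mathcal S)\in[1/d!,1]$, and replace $\mu_n(Q_k)$ by $\mu_n(Q_k)/\theta_k$ in the estimator. Then the expansion in Theorem 6 and all the bounds in Theorem 7 hold with no condition on $\mathcal H$. The modified estimator need not integrate exactly to one.

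## 6. Proof of the results for the c.d.f. estimator $F^\star_{n,m}$

**Proof of Proposition 1.** Apply Lemma 1 to (1). ∎

**Proof of Theorem 1.** The bias is given by Proposition 1. For the variance, write
$$F^\star_{n,m}(x)=\frac1n\sum_{j=1}^nh_x(X_j),\qquad h_x(y)=\mathbb P(y\le Z).$$
Inequalities and minima of vectors are taken coordinatewise. If $Z'$ is an independent copy of $Z$, then $\mathbb Eh_x(X_1)^2=\mathbb EF(Z\wedge Z')$.

Expand $F$ to first order at $x$. By Lemma 1, the expected remainder is $O(m^{-1})$. Moreover,
$$\mathbb E(Z_i\wedge Z_i')-x_i=-\tfrac12\mathbb E|Z_i-Z_i'|.$$
Subtracting $F_m^\star(x)^2=F(x)^2+O(m^{-1})$ gives, uniformly on $\mathcal S$,
$$n\operatorname{Var}F^\star_{n,m}(x)=\sigma^2(x)-\frac12\sum_{i=1}^d\partial_iF(x)\,\mathbb E|Z_i-Z_i'|+O(m^{-1}).\tag{6}$$

By the central limit theorem, $m^{1/2}(Z_i-Z_i')$ converges in law to $\mathcal N(0,2x_i(1-x_i))$. Its second moment is at most $1$, so its first absolute moment converges too:
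$$1\ge m^{1/2}\,\mathbb E|Z_i-Z_i'|\longrightarrow2\sqrt{x_i(1-x_i)/\pi}.\tag{7}$$
Insert this in (6). ∎

**Proof of Corollary 1 and Theorem 2.** Add the variance and the squared bias. For the MISE, integrate (6) using (7) and bounded convergence. The optimal order is found by differentiating the leading terms in $m$. Finally, if $\int B^2>0$, then $F$ is not constant on $\mathcal S$. Since every $\partial_iF\ge0$, this gives $\int V>0$. ∎

**Proof of Theorem 3.** Apply Lemma 4(a) to $h_x(X_j)\in[0,1]$, whose variance tends to $\sigma^2(x)$. Proposition 1 gives the change of centering. ∎

**Proof of Theorem 4.** By uniform continuity, $|F(y)-F(x)|\le\varepsilon+C_\varepsilon\|y-x\|$ on $\mathcal S$ for every $\varepsilon>0$. Hence
$$\|F^\star_{n,m}-F\|_\infty\le\|F_n-F\|_\infty+\varepsilon+C_\varepsilon\, O(m^{-1/2}).$$
The first claim follows, since $\|F_n-F\|_\infty\to0$ a.s. by the Glivenko–Cantelli theorem.

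For (2), write
$$\Delta(x)=F^\star_{n,m}(x)-F_n(x)=\frac1n\sum_{j=1}^n\xi_j(x),\qquad\xi_j(x)=h_x(X_j)-\mathbf 1_{\{X_j\le x\}}.$$
We have $|\xi_j|\le1$. A first-order expansion of $F$ gives $\mathbb E\xi_j=O(m^{-1})$. Since $F$ is Lipschitz on $\mathcal S$,
$$\mathbb E\xi_j^2\le\mathbb E\big|\mathbf 1_{\{X_j\le Z\}}-\mathbf 1_{\{X_j\le x\}}\big|=\mathbb E\big[F(Z)+F(x)-2F(Z\wedge x)\big]\le Cm^{-1/2}.$$

Round each $x_i$ down to the nearest number that is either a multiple of $n^{-3}$ or the $i$th coordinate of one of $X_1,\dots,X_n$. The resulting point $\tilde x$ lies in $\mathcal S$, and $F_n(\tilde x)=F_n(x)$. With $e_i$ the $i$th unit vector,
$$\partial_iF^\star_{n,m}=m\sum_k\big[F_n((k+e_i)/m)-F_n(k/m)\big]P_{k,m-1}\in[0,m].$$
Therefore $|\Delta(x)-\Delta(\tilde x)|\le dmn^{-3}\le d/n$.

A rounded point is specified by choosing, for each coordinate, a multiple of $n^{-3}$ in $[0,1]$ or an index $j\le n$. There are at most $n^{4d}$ choices for $n\ge2$. Fix one, and condition on the at most $d$ observations that it names. This determines a point $z$, which we discard if $z\notin\mathcal S$.

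The named observations contribute at most $d/n$ to $|\Delta(z)|$, and the others remain independent with c.d.f. $F$. By Lemma 4(b) with $A=4d+2$,
$$|\Delta(z)|\le d/n+C\big(m^{-1}+m^{-1/4}\alpha_n+\alpha_n^2\big)$$
except with probability at most $2n^{-4d-2}$. A union bound and the Borel–Cantelli lemma prove (2).

For the last claim, $\beta_{n,m}\le\alpha_m$ means $\alpha_n^2\le\alpha_m$. This forces $m\le n^2$ for $n\ge8$, because $\alpha_m$ decreases for $m\ge3$ and $\alpha_{n^2}<\alpha_n^2$. Both $\alpha_n$ and $m^{-1/4}$ are at most $\sqrt{\alpha_m}$, so each term in (2) is at most $\beta_{n,m}$. ∎

## 7. Proof of the results for the density estimator $\hat f_{n,m}$

**Proof of Proposition 2.** Under (L),
$$\big|f(Y)-f(x)\mathbf 1_{\{Y\in\mathcal S\}}\big|\le C\|Y-x\|.\tag{8}$$
Under (D), $\mathbb Ef(Y)=\mathbb E\bar f(Y)-\ell_m(x)$. In each case, apply Lemma 1 and multiply by $\gamma_m$. ∎

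**Proof of Theorem 5.** *Variance.* The estimator is the average of the i.i.d. variables
$$W_j=\gamma_mm^d\sum_k\mathbf 1_{\{X_j\in Q_k\}}P_{k,m-1}(x).$$
Put $R_m=m^{d/2}P_{K_{m-1},m-1}(x)$. The cells are disjoint, so
$$nm^{-d/2}\operatorname{Var}\hat f_{n,m}(x)=\gamma_m^2\,\mathbb E[f(Y)R_m]-m^{-d/2}f_m(x)^2.\tag{9}$$
Lemma 2 gives $0\le R_m\le C\psi(x)$ and $\mathbb ER_m\to\psi(x)$. By (8) and Lemmas 1 and 3,
$$\mathbb E|f(Y)-f(x)|\le C\big(m^{-1/2}+q_m(x)\big)\to0.$$
Since $f_m$ is bounded, (9) tends to $\psi(x)f(x)$.

*Bias.* We have $|\ell_m|\le Cq_m$. By Lemma 3, this is exponentially small on compact subsets of $\mathcal S\setminus\mathcal H$, so (4) gives (5).

*The face $\mathcal H$.* Let $d\ge2$. By (3) and Lemma 3,
$$f_m(x)\to f(x)/d!,\qquad x\in\mathcal H.\tag{10}$$
Thus (5) can hold everywhere only if $f=0$ on $\mathcal H$, which we now assume. Then $\nabla f=(\kappa,\dots,\kappa)$ on $\mathcal H$, where $\kappa=\partial_1f$.

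If $Y\notin\mathcal S$, its distance to $Y/\|Y\|\in\mathcal H$ is $\|Y\|-1\le d/m$. Expanding $\bar f$ at that point gives
$$\ell_m(x)=\mathbb E\big[\kappa(Y/\|Y\|)\,(\|Y\|-1)_+\big]+O\big(m^{-2}q_m(x)\big).\tag{11}$$
If $\kappa=0$ on $\mathcal H$, then (5) holds uniformly on $\mathcal S$. Conversely, for $x\in\mathcal H$ we have $\|Y\|-1=(\|U\|-1)/m$, so
$$m\ell_m(x)\to\kappa(x)\,\mathbb E(\|U\|-1)_+.$$
The expectation is positive, so (5) forces $\kappa(x)=0$. ∎

**Proof of Corollary 2 and Theorem 6.** For the corollary, add the variance and the squared bias, and minimize the leading terms in $m$.

The quantity (9) lies between $0$ and $C\psi(x)$. Dominated convergence therefore gives
$$\int\operatorname{Var}\hat f_{n,m}=n^{-1}m^{d/2}\Big(\int\psi f+o(1)\Big).$$
If $f=0$ on $\mathcal H$, then $\ell_m=O(m^{-1})$ by (11); for $d=1$, $\ell_m=0$. So $m(f_m-f)$ is uniformly bounded, and it tends to $b$ off $\mathcal H$. Hence $m^2\int(f_m-f)^2\to\int b^2$, which proves the expansion.

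Otherwise, (3) and Lemma 3 give $\int(f_m-f)^2=O(m^{-1})$. For the reverse bound, take a neighbourhood in $\mathcal S$ of a point of $\mathcal H$ on which $f\ge c>0$. Its intersection with $\{x_0\le1/m\}$ has volume $\asymp m^{-1}$. On that set $q_m\ge1/(2e)$ by Lemma 3, so (3) gives $|f_m-f|\ge c/6$ for large $m$. ∎

**Proof of Theorem 7.** There are at most $m^d\le n^d$ cells, each of probability at most $Cm^{-d}$. Lemma 4(b) with $A=d+2$, a union bound and the Borel–Cantelli lemma give
$$\max_k\big|\mu_n(Q_k)-\mathbb P(X_1\in Q_k)\big|=O\big(m^{-d/2}\alpha_n+\alpha_n^2\big)\quad\text{a.s.}$$
Multiplying by $\gamma_mm^d$ bounds $\|\hat f_{n,m}-f_m\|_\infty$. The second form of the bound follows from $\alpha_n\le m^{-1/2}$ and $d/2\le d-1/2$.

If $d=1$, then $q_m=0$. If $d\ge2$ and $f=0$ on $\mathcal H$, then $f(x)\le Cx_0$, so
$$q_m(x)f(x)\le Cx_0e^{-mx_0/2}=O(m^{-1}).$$
In both cases, (3) gives $\|f_m-f\|_\infty=O(m^{-1/2})$. The final assertion follows from (10). ∎

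**Proof of Theorem 8.** By Lemma 2(a),
$$m^{-d/4}|W_j|\le C\psi(x)m^{d/4}=o_x(n^{1/2}).$$
By Theorem 5, $\operatorname{Var}(m^{-d/4}W_j)\to\psi(x)f(x)$. Lemma 4(a) gives the first limit. The second follows because $f_m(x)-f(x)=O_x(m^{-1/2})$, by (3) and Lemma 3. For the third, use (5) and $n^{1/2}m^{-d/4}\sim\lambda^{d/4}n^{2/(d+4)}$. ∎

**Proof of Remark 1.** Let $\tilde Y=Y$ if $Y\in\mathcal S$. Otherwise, draw $\tilde Y$ uniformly from the part of the cell of $Y$ that lies in $\mathcal S$. The modified estimator has mean $\gamma_m\mathbb Ef(\tilde Y)$, and
$$\|\tilde Y-Y\|\le(d/m)\mathbf 1_{\{Y\notin\mathcal S\}}.$$
So (3) holds without the factor $1-q_m$, and (4) holds with $\ell_m$ replaced by $O(q_m/m)$. In (9), $R_m$ acquires the factor $\theta_{K_{m-1}}^{-2}$. This factor is bounded, and at interior points it equals $1$ with probability tending to one. The proofs of Theorems 6 and 7 now apply. ∎

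## 8. Technical lemmas and tools

The first lemma supplies the bias expansions.

**Lemma 1.** For $T\in\{Z,Y\}$ and $1\le p\le4$, we have $\mathbb E\|T-x\|^p=O(m^{-p/2})$. For $g\in C^2(\mathbb R^d)$, uniformly on $\mathcal S$,
$$\mathbb Eg(Z)=g(x)+m^{-1}\mathcal Lg(x)+o(m^{-1}),$$
$$\mathbb Eg(Y)=g(x)+m^{-1}\Big[\sum_{i=1}^d\big(\tfrac12-x_i\big)\partial_ig(x)+\mathcal Lg(x)\Big]+o(m^{-1}).$$

**Proof.** The vector $K_r-rx$ is a sum of $r$ independent, bounded, centered vectors with covariance $\Sigma$. Its fourth moment is therefore $O(r^2)$. Also,
$$m(Y-x)=\big(K_{m-1}-(m-1)x\big)+(U-x).$$
This gives the moment bounds, as well as
$$\mathbb EZ=x,\qquad\mathbb EY_i-x_i=\frac{1/2-x_i}m,\qquad\mathbb E(T-x)(T-x)^\top=\frac\Sigma m+O(m^{-2}).$$
The second derivatives of $g$ are uniformly continuous on $[0,1]^d$. For each $\varepsilon>0$, the second-order Taylor remainder is thus at most $\varepsilon\|T-x\|^2+C_\varepsilon\|T-x\|^4$ in absolute value. Hence its expectation is $o(m^{-1})$. ∎

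The second lemma is all that we need about the size of multinomial probabilities.

**Lemma 2.** Let $x\in\operatorname{Int}(\mathcal S)$.

(a) For all $r\ge1$, $\max_kP_{k,r}(x)\le Cr^{-d/2}\psi(x)$, where $C$ depends only on $d$.

(b) As $r\to\infty$, $r^{d/2}\sum_kP_{k,r}^2(x)\to\psi(x)$.

**Proof.** (a) Let $p_j(t)=e^{-t}t^j/j!$. Stirling's formula gives $p_j(j)\asymp(j+1)^{-1/2}$. The map $j\mapsto p_j(t)$ is largest at $\lfloor t\rfloor$, and $t\mapsto p_j(t)$ is largest at $j$. Hence $p_j(t)\le p_{\lfloor t\rfloor}(\lfloor t\rfloor)\le Ct^{-1/2}$, and
$$P_{k,r}(x)=\frac{\prod_{i=0}^dp_{k_i}(rx_i)}{p_r(r)}\le Cr^{1/2}\prod_{i=0}^d(rx_i)^{-1/2}.\tag{12}$$

(b) Directly from the definition,
$$P_{k,r}^2(x)=P_{2k,2r}(x)\,\binom{2r}r^{-1}\prod_{i=0}^d\binom{2k_i}{k_i}.\tag{13}$$
Since $\binom{2j}j\sim4^j/\sqrt{\pi j}$, it follows that
$$r^{d/2}P_{k,r}^2(x)=\big(2^d\psi(x)+o_x(1)\big)P_{2k,2r}(x),$$
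uniformly over the $k$ with $\|k/r-x\|\le r^{-1/4}$.

By Chebyshev's inequality, the remaining $k$ have total mass $o(1)$ under both $P_{k,r}(x)$ and $P_{2k,2r}(x)$. By (a), they also contribute $o_x(1)$ to $r^{d/2}\sum_kP^2_{k,r}(x)$. Summing over $k$ gives
$$r^{d/2}\sum_kP_{k,r}^2(x)=2^d\psi(x)\,\mathbb P(K_{2r}\in2\mathbb Z^d)+o_x(1).$$

Finally, $2^d\mathbf 1_{\{k\in2\mathbb Z^d\}}=\prod_{i=1}^d(1+(-1)^{k_i})$. By the multinomial theorem,
$$2^d\,\mathbb P(K_{2r}\in2\mathbb Z^d)=\sum_{\varepsilon\in\{-1,1\}^d}(x_0+\varepsilon_1x_1+\dots+\varepsilon_dx_d)^{2r}.$$
The term with all signs positive equals $1$. Every other base has absolute value less than $1$, so the sum tends to $1$. ∎

The third lemma controls the protruding cells.

**Lemma 3.** If $d=1$, then $q_m=0$. If $d\ge2$, then $q_m=1-1/d!$ on $\mathcal H$, and
$$\tfrac12(1-x_0)^{m-1}\le q_m(x)\le2^{d-1}e^{-mx_0/2},\qquad x\in\mathcal S.$$
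In particular, $\int q_m^2=O(m^{-1})$.

**Proof.** The variable $N=m-1-\|K_{m-1}\|$ is $\mathrm{Binomial}(m-1,x_0)$, and $Y\notin\mathcal S$ exactly when $\|U\|>N+1$. This is impossible for $d=1$. For $d\ge2$ it requires $N\le d-2$, so
$$q_m(x)\le2^{d-2}\,\mathbb E2^{-N}=2^{d-2}(1-x_0/2)^{m-1}\le2^{d-1}e^{-mx_0/2}.$$
The event $N=0$ contributes $(1-x_0)^{m-1}(1-1/d!)$ to $q_m(x)$, and it is certain when $x\in\mathcal H$. The integral bound follows by integrating first in $x_0$. ∎

The last lemma records two textbook results in the form used above.

**Lemma 4.** (a) For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d., with $|\xi_j|\le c_n$ for constants $c_n=o(n^{1/2})$. If $\operatorname{Var}\xi_1\to s^2>0$, then
$$n^{-1/2}\sum_j(\xi_j-\mathbb E\xi_j)\xrightarrow{\mathscr D}\mathcal N(0,s^2).$$

(b) Consider at most $n$ independent variables with $|\xi_j|\le1$ and $\mathbb E\xi_j^2\le v$. For $A\ge1$,
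$$\mathbb P\Big(\frac1n\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>2A\big(\sqrt v\,\alpha_n+\alpha_n^2\big)\Big)\le2n^{-A}.$$

**Proof.** Part (a) is Lindeberg's theorem, since the truncated second moments in its hypothesis are eventually zero. For (b), Bernstein's inequality [4, Section 2.8] gives
$$\mathbb P\Big(\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2nv+4u/3}\Big).$$
Take $t=A\log n$ and $u=2\sqrt{nvt}+2t$, so that $u^2\ge t(4nv+2u)$. ∎
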